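# The Sylvester–Ramanujan estimator in a detector with many layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anevski and Pastukhov estimate $s$ wavelengths of a neutron beam, and their proportions, by solving a Sylvester–Ramanujan system built from the counts in $2s-1$ detector layers. In this paper we ask what that estimator does when the spectrum is continuous and the number of layers is proportional to the logarithm of the sample size. We derive the limit distribution of the roots explicitly. It has three phases: the roots first fill the spectral interval, then also a growing arc of a circle, and finally the whole circle. We determine the size of the weights, the number of roots that remain physical, and the limit probability that the solution lies in the parameter space. We also show that the complex solution, without regularisation, estimates analytic functionals of the spectrum with the minimax exponent. This exponent improves until the arc closes.

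## 1. Introduction

The problem in this paper comes from multilayer neutron detectors. A neutron passes each layer with a probability $p$ determined by its wavelength, and one records how many neutrons are absorbed in each layer. Anevski and Pastukhov [2] treat a beam with $s$ transmission probabilities $p_r$, present in proportions $q_r$. They use $k=2s-1$ layers and solve

$$
\sum_{r=1}^s q_r=1,\qquad \sum_{r=1}^s q_r(1-p_r)p_r^{\,j-1}=\frac{N_j}{n},\quad j=1,\dots,k, \tag{1}
$$

where $N_j$ is the count in layer $j$ and $n$ is the expected number of incoming neutrons. This is a Sylvester–Ramanujan system, cf. [11, 15]. We call the $p_r$ its *roots* and the $q_r$ its *weights*. A solution is *admissible* if all $q_r\ge0$ and all $p_r\in[0,1]$. It is shown in [2] that an admissible solution is a maximum likelihood estimator (mle), and that for fixed $s$ it is consistent and asymptotically normal.

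A beam with a continuous spectrum has no true value of $s$, and it is then natural to add layers in order to resolve more wavelengths. Eventually the noise makes the solution inadmissible. Where do the roots go after that, and is the solution still of any use?

We answer both questions for $k$ proportional to $\log n$, as long as the expected count in the last layer is a positive power of $n$. Suppose that the transmission probabilities fill an interval $[a,b]$. At a first critical value of $k/\log n$, roots appear at $-\sqrt b$ and begin to spread along the circle $|z|=\sqrt b$. At a second critical value the arc closes. The roots near the circle have weights of the size of the noise, and they do no harm: the solution attains the best possible exponent of convergence in every phase. Stopping at the first critical value loses a power of $n$.

The function $\sum_r q_r/(z-p_r)$ is a Padé approximant of a series with noisy coefficients. Spurious poles of such approximants were observed by Froissart [9]. They have been studied for rational functions with noise, cf. [10], and Dostoglou and Valettas [8] proved clustering theorems for series consisting of noise only.

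The closest earlier work is that of Costin, Dunne and Meynig [5], on functions with branch points. By analysing a related conformal mapping method they obtained the order at which the approximation breaks down, which corresponds to our first critical value. They also observed the growing arc numerically and identified its starting point. Similar experiments for multipoint approximants are reported in [6]. To our knowledge, the distribution of the poles beyond the breakdown, the second transition, and the accuracy of the approximant in that range have not been determined before.

In statistics the usual remedy for an inadmissible moment sequence is to project it on the moment space, cf. Wu and Yang [19], or to use the nonparametric mle, cf. [13]. Our results show that, at the level of exponents, analytic functionals need no such remedy.

The main step of the proof is a stability bound for all the roots of (1), which we obtain from Bloch's theorem. The idea that random data stay away from the algebraic set of degenerate problems comes from smoothed analysis, cf. [4], and [3] for eigenvalue problems. The potential theory we use is standard [16, 17]. A related extremal problem for two polynomial norms is studied in [14].

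The paper is organised as follows. Section 2 gives the model and computes the limit measure. In Section 3 we prove the stability bound (Theorem 3.2), the limit law for the roots and weights (Theorem 3.4) and the threshold for admissibility (Theorem 3.5). Section 4 treats estimation of the spectrum (Theorem 4.1). In Section 5 we discuss the results and some remaining problems.

## 2. The data generating mechanism and the limit measure

### 2.1. A beam with a continuous spectrum

Let $0<a<b<1$ and $I=[a,b]$. Let $\mu$ be a probability measure on $I$ with a density that is positive almost everywhere. A Poisson number of neutrons, with mean $n$, enters the detector, and their transmission probabilities are independent with law $\mu$. As in [2], the counts $N_1,\dots,N_k$ are independent and

$$
N_j\sim\mathrm{Poisson}(nm_j),\qquad m_j=\int e_j\,d\mu,\qquad e_j(x)=(1-x)x^{j-1}.
$$

Put $\rho=\sqrt b$ and $T=\{|z|=\rho\}$, and note that $I$ lies inside $T$. We assume throughout that $k=2s-1$ and that, as $n\to\infty$,

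$$
\frac{\log n}{4s}\to\tau,\qquad \log\frac1\rho<\tau<\infty. \tag{2}
$$

Thus $k\sim(\log n)/(2\tau)$, and *a smaller $\tau$ means more layers*.

We write $X\lesssim Y$ if $X\le e^{o(s)}Y$, where the $o(s)$ term is deterministic and uniform in the polynomials, indices and points involved. We write $X\approx Y$ if $X\lesssim Y\lesssim X$. For example,

$$
\varepsilon:=n^{-1/2}\approx e^{-2\tau s}.
$$

For every small $\eta>0$ we have $(1-b)(b-\eta)^{j-1}\mu([b-\eta,b])\le m_j\le b^{j-1}$. Hence $m_j\approx\rho^{2j}$ for $j\le k$. By (2), $\min_{j\le k}nm_j\ge e^{cs}$ for some $c>0$ and all large $n$.

### 2.2. The limit measure

Let $g$ be the Green function of the complement of $I$ with pole at infinity,

$$
g(z)=\operatorname{arcosh}\frac{|z-a|+|z-b|}{b-a}.
$$

We use the coordinate $w=(\rho+z)/(\rho-z)$. It maps $T$ to the imaginary axis, $-\rho$ to $0$, $\infty$ to $-1$, and $I$ to $[\alpha,\beta]$, where

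$$
1<\alpha=\frac{\rho+a}{\rho-a}<\beta=\frac{\rho+b}{\rho-b}.
$$

Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $\alpha/\beta$ and $\sqrt{1-\alpha^2/\beta^2}$. The two critical values are

$$
\tau_0=g(-\rho)=\max_Tg,\qquad
\tau_1=\int_0^\alpha\frac{2\,du}{\sqrt{(\alpha^2-u^2)(\beta^2-u^2)}}=\frac{2K}{\beta}.
$$

For $h\ge0$ put $E=\sqrt{1+h^2}$, $A=\sqrt{\alpha^2+h^2}$, $B=\sqrt{\beta^2+h^2}$, and

$$
f_h(\zeta)=\frac1{E(E+\zeta)}\sqrt{\frac{(A+E)(B+E)}{(A-\zeta)(B-\zeta)}},\qquad
J(h)=\int_0^\alpha f_h\big(\sqrt{u^2+h^2}\big)\,du .
$$

The square root in $f_h$ is holomorphic in the upper half-plane and positive for real $\zeta<A$.

**Proposition 2.1.** *For each $\tau>0$ there is a unique probability measure $\nu$ on $I\cup T$ such that, for some constant $\ell$, the function $V(z)=\ell+\int\log|z-x|\,d\nu(x)$ is continuous and*

$$
V=0\text{ on }I,\qquad V\le\tau\text{ on }T,\qquad V=\tau\text{ on }T\cap\operatorname{supp}\nu. \tag{3}
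$$

*Moreover $V>0$ off $I$, and $\log(1/\rho)<\tau_1<\tau_0$. The measure is as follows, where densities refer to length in the $w$-plane.*

(i) *If $\tau\ge\tau_0$, then $\nu$ is the arcsine law on $I$ and $V=g$.*

(ii) *If $\tau_1<\tau<\tau_0$, then $J(h)=\tau$ for a unique $h>0$. The support of $\nu$ is the union of $I$ and the arc $\{-\rho e^{i\vartheta}:|\vartheta|\le2\arctan h\}$. The densities at $w=u\in(\alpha,\beta)$ and at $w=iy$, $|y|<h$, are*

$$
\frac1\pi\Big|f_h\big(\sqrt{u^2+h^2}\big)\Big|
\quad\text{and}\quad
\frac{f_h\big(-\sqrt{h^2-y^2}\big)-f_h\big(\sqrt{h^2-y^2}\big)}{2\pi}.
$$

(iii) *If $\tau\le\tau_1$, then the support is $I\cup T$ and $\nu(I)=\tau K'/(\pi K)$. The densities at $w=u$ and at $w=iy$ are*

$$
\frac{2\tau/\tau_1}{\pi\sqrt{(u^2-\alpha^2)(\beta^2-u^2)}}
\quad\text{and}\quad
\frac1\pi\left(\frac1{1+y^2}-\frac{\tau/\tau_1}{\sqrt{(\alpha^2+y^2)(\beta^2+y^2)}}\right).
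$$

*Inside $T$ we have $V=\tau\omega$, where $\omega$ is the harmonic measure of $T$ in $\{|z|<\rho\}\setminus I$.*

In the language of [16], $\nu$ is the equilibrium measure for the external field equal to $0$ on $I$ and to $\tau$ on $T$.

**Proof.** Suppose that $V$ and $\tilde V$ both satisfy (3). Then $\tilde V-V$ is subharmonic off $\operatorname{supp}\nu$, bounded at infinity and nonpositive on $\operatorname{supp}\nu$. So $\tilde V\le V$, and uniqueness follows by symmetry. The minimum principle gives $V>0$ off $I$.

For existence it suffices, by the Riesz representation, to construct a continuous subharmonic function $V=\log|z|+O(1)$ at infinity that is harmonic off $I\cup T$ and satisfies (3) with $\nu=\Delta V/2\pi$. In case (i) we take $V=g$.

For (ii), fix $h>0$. The map $\zeta(w)=\sqrt{w^2+h^2}$, with $\zeta\sim w$ at infinity, takes the upper half-plane slit along $(0,ih]$ onto the upper half-plane. On the slit domain define

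$$
V=\operatorname{Re}\int_w^\alpha f_h(\zeta(u))\,du,
$$

and extend $V$ by $V(\bar z)=V(z)$. The differential $f_h\,du$ is imaginary along $(\alpha,\beta)$ and along both sides of the slit, and real along the rest of the real axis. The integrand is $O(u^{-2})$ at infinity and has a simple pole with residue $1$ at $u=-1$. Therefore $V$ is continuous, equals $0$ on $I$ and $J(h)$ on the arc, is harmonic elsewhere, and is $\log|z|+O(1)$ at infinity.

The measure $\Delta V$ is given by the jumps of the normal derivative; the endpoints carry no mass since $V$ is continuous. This yields the two stated densities. The second one is positive because $h<E<A<B$, so that for $0<t\le h$

$$
\log\frac{f_h(-t)}{f_h(t)}=2\operatorname{artanh}\frac tE-\operatorname{artanh}\frac tA-\operatorname{artanh}\frac tB>0 .
$$

At $w=iy$ with $y>h$ we have $\partial V/\partial y=\operatorname{Im}f_h(it)$, where $t=\sqrt{y^2-h^2}$. This is negative, since

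$$
\arg f_h(it)=-\arctan\frac tE+\frac12\arctan\frac tA+\frac12\arctan\frac tB\in\Big(-\frac\pi2,0\Big).
$$

Hence $V<J(h)$ on the rest of $T$, and (3) holds with $\tau=J(h)$.

Different values of $h$ give different supports, so uniqueness shows that $J$ is injective. With $\zeta=\sqrt{u^2+h^2}$, the integrand of $J$ is

$$
\frac{\sqrt{(A+E)(B+E)(A+\zeta)(B+\zeta)}}{E(E+\zeta)}\cdot\frac1{\sqrt{(\alpha^2-u^2)(\beta^2-u^2)}} .
$$

Thus $J$ is continuous and $J(\infty)=\tau_1$. Also $f_0\,dw=dz/\sqrt{(a-z)(b-z)}$, so $J(0)=\tau_0$. The maximum principle gives $V\le g$, and hence $J(h)\le\tau_0$. It follows that $J$ decreases strictly from $\tau_0$ to $\tau_1$.

For (iii), take $V=\tau\omega$ inside $T$ and $V=\tau+\log|z/\rho|$ outside. Here

$$
\omega=\frac2{\tau_1}\operatorname{Re}\int_w^\alpha\frac{du}{\sqrt{(\alpha^2-u^2)(\beta^2-u^2)}} .
$$

The jumps of the normal derivative give the stated densities, which are positive since $\tau\le\tau_1$ and $\alpha,\beta>1$. The first density integrates to $2\tau K'/(\pi\tau_1\beta)=\tau K'/(\pi K)$.

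Finally, $\beta=(1+\rho)/(1-\rho)$ and $K>\int_0^1(1-t^2/\beta^2)^{-1}dt$. Therefore $\tau_1>2\operatorname{artanh}(1/\beta)=\log(1/\rho)$. ∎

All three phases thus occur in the range (2).

## 3. The solution of the Sylvester–Ramanujan system

In this section we allow complex roots and weights. We first show that the solution exists and is stable, and then derive its asymptotic properties.

### 3.1. Existence, uniqueness and stability

Let $\mathcal P_d$ be the complex polynomials of degree at most $d$, and let $\|\cdot\|_S$ be the supremum norm on a set $S$. Every $P\in\mathcal P_k$ has a unique expansion $P=P(1)+\sum_{j=1}^kc_j(P)e_j$. Put

$$
\xi_j=\frac{N_j-nm_j}{\sqrt{nm_j}},\qquad W_j(P)=\sqrt{m_j}\,c_j(P),\qquad W(P)=\max_j|W_j(P)|,
$$

and define

$$
L(P)=P(1)+\sum_jc_j(P)\frac{N_j}n=\int P\,d\mu+\varepsilon\sum_j\xi_jW_j(P). \tag{4}
$$

The system (1) is equivalent to

$$
L(P)=\sum_{r=1}^sq_rP(p_r)\qquad\text{for all }P\in\mathcal P_k. \tag{5}
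$$

We write $T_*=T\cup\{1\}$ and introduce the norm

$$
\|P\|_n^2=\int|P|^2d\mu+\varepsilon\|P\|_{T_*}^2 .
$$

Its two terms measure the contributions of the beam and of the noise to $L$.

**Lemma 3.1.** *For $P\in\mathcal P_{2s}$ and $z\in\mathbb C$,*

(a) $\|P\|_I\lesssim\int|P|\,d\mu$,

(b) $\|(x-z)P\|_T\approx(1+|z|)\|P\|_T$.

*For $P\in\mathcal P_k$,*

(c) $W(P)\approx\|P-P(1)\|_T$ *and* $\|P\|_{T_*}\lesssim W(P)+|\int P\,d\mu|$,

(d) *if $\max_j|\xi_j|\le s$, then* $|L(P)-\int P\,d\mu|\lesssim\varepsilon W(P)\lesssim\varepsilon\|P\|_{T_*}$.

**Proof.** A measure on an interval with an almost everywhere positive density satisfies $\|P\|_I^2\le e^{o(d)}\int|P|^2d\mu$ uniformly on $\mathcal P_d$, cf. [17, Theorems 4.1.1 and 3.2.3]. Since $\int|P|^2d\mu\le\|P\|_I\int|P|\,d\mu$, this gives (a).

By Bernstein's inequality, $|P|\ge\|P\|_T/2$ on an arc of $T$ of length at least $c/s$. That arc contains a point at distance at least $c'(1+|z|)/s$ from $z$, which gives (b).

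The $c_j(P)$ are the coefficients of $(P-P(1))/(1-x)$, and $\sqrt{m_j}\approx\rho^j$. Cauchy's estimates give the first part of (c). The maximum principle gives $|P(1)|\le\|P-P(1)\|_T+|\int P\,d\mu|$, and hence the second part. Statement (d) follows from (4) and (c). ∎

Under the condition in (d) we have in particular

$$
|L(PR)|\lesssim\|P\|_n\|R\|_n\qquad\text{whenever }PR\in\mathcal P_k. \tag{6}
$$

The next result reverses (6) for the Lagrange polynomials of the roots, although $L$ need not be positive.

**Theorem 3.2.** *There are events $\mathcal E_n$, of probability $1-O(1/s)$, on which $\max_j|\xi_j|\le s$ and the following holds. The system (1) has a solution, which is unique up to permutations and has distinct roots. With $Q=\prod_r(x-p_r)$ and $Q_r=Q/(x-p_r)$,*

$$
\|Q_r\|_n^2\lesssim|L(Q_r^2)|,\qquad r=1,\dots,s. \tag{7}
$$

**Proof.** *Step 1: the degenerate data.* Regard $\xi$ in (4) as a variable in $\mathbb C^k$, and put

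$$
H(\xi)=\det\big[L(x^{i+j})\big]_{i,j=0}^{s-1},\qquad D(z,\xi)=\det\big[L((z-x)x^{i+j})\big]_{i,j=0}^{s-1}.
$$

If $H(\xi)\neq0$, there is a unique monic $Q$ of degree $s$ with $L(QP)=0$ for all $P\in\mathcal P_{s-1}$. It equals $D(\cdot,\xi)/H(\xi)$, because this quotient is the characteristic polynomial of multiplication by $x$ modulo $Q$.

If the zeros $p_r$ of $Q$ are simple, division by $Q$ shows that (5) holds with $q_r=L(Q_r)/Q_r(p_r)$. Conversely, for any solution of (5) the polynomial $\prod(x-p_r)$ has the orthogonality property and so equals $Q$. Hence there is a unique solution, with distinct roots different from $1$, whenever

$$
\Psi(\xi):=H(\xi)\,D(1,\xi)\,\operatorname{disc}_zD(z,\xi)\ne0 .
$$

This solution is locally holomorphic in $\xi$. The polynomial $\Psi$ has degree at most $2s^2$. Also $\Psi(0)\neq0$, since at $\xi=0$ the polynomial $Q$ is an orthogonal polynomial of $\mu$ and has simple zeros in $I$.

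*Step 2: the data are not close to degenerate.* Put $\delta=s^{-4}$. The atoms of a Poisson law with mean $\lambda$ are at most $\lambda^{-1/2}$, and $nm_j\ge e^{cs}$. Therefore

$$
\sup_{z\in\mathbb C}\mathbb P(|\xi_j-z|\le\delta)\le C\delta .
$$

Induction on the number of variables, as in the Schwartz–Zippel lemma, gives $\mathbb P(\Psi(\xi)=0)\le2Cs^2\delta$.

Now condition on all coordinates except $\xi_j$. As a polynomial in $\xi_j$, either $\Psi$ vanishes identically, in which case $\Psi(\xi)=0$, or it has at most $2s^2$ zeros. Let $\mathbf 1_j$ be the $j$th unit vector. A union bound shows that, with probability $1-O(s^3\delta)$,

$$
\Psi(\xi+t\mathbf 1_j)\ne0\qquad\text{for all }j\le k\text{ and all complex }|t|\le\delta. \tag{8}
$$

Let $\mathcal E_n$ be the event that (8) holds and $\max_j|\xi_j|\le s$. By Chebyshev's inequality its probability is $1-O(1/s)$.

*Step 3: the roots move slowly.* Fix $\xi$ in $\mathcal E_n$ and fix $j$ and $r$. By (8), $p_r$ continues along $\xi+t\mathbf 1_j$ to a holomorphic function $p(t)$ on $|t|<\delta$ that omits the value $1$.

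Suppose that $p$ takes a value $z$ at more than $s$ points. Then $D(z,\xi+t\mathbf 1_j)$, which has degree at most $s$ in $t$, vanishes identically. So $z$ is a root for every $t$, and $p\equiv z$ because the roots do not collide. Thus $p$ is either constant or takes each value at most $s$ times.

Bloch's theorem [1] implies that the image of a holomorphic function $F$ on $|t|<\delta$ contains a disc of radius $\delta|F'(0)|/4$. We apply it to $F=\log(p-1)$. A disc of radius larger than $\pi s$ contains $s+1$ points that are congruent modulo $2\pi i$, and $p$ would take the same value at their preimages. Hence $|F'(0)|\le4\pi s/\delta$, that is,

$$
\left|\frac{\partial p_r}{\partial\xi_j}\right|\le4\pi s^5\,|p_r-1|. \tag{9}
$$

*Step 4: the noise term of the norm.* Differentiate (5) with respect to $\xi_j$ for a fixed $P$, and then take $P=(x-p_r)Q_r^2\in\mathcal P_k$. This polynomial vanishes at every root, and its derivative vanishes at every root except $p_r$. We obtain

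$$
\varepsilon W_j(P)=q_rQ_r(p_r)^2\,\frac{\partial p_r}{\partial\xi_j}=L(Q_r^2)\,\frac{\partial p_r}{\partial\xi_j}.
$$

Since $L(P)=0$, Lemma 3.1(c),(d) give $\|P\|_{T_*}\lesssim W(P)$. With (9) this yields

$$
\varepsilon\,\|(x-p_r)Q_r^2\|_{T_*}\lesssim|p_r-1|\,|L(Q_r^2)| .
$$

At $x=1$ we cancel the nonzero factor $|p_r-1|$, and on $T$ we use Lemma 3.1(b). The result is

$$
\varepsilon\|Q_r\|_{T_*}^2\lesssim|L(Q_r^2)|. \tag{10}
$$

*Step 5: the beam term of the norm.* The data are real, so $Q$ is real. Conjugating the coefficients of $Q_r$ therefore gives $\bar Q_r=Q/(x-\bar p_r)$. By (5), $L(Q_r\bar Q_r)$ equals $L(Q_r^2)$ if $p_r$ is real and $0$ otherwise. In both cases Lemma 3.1(d) gives

$$
\int|Q_r|^2d\mu\lesssim|L(Q_r^2)|+\varepsilon\|Q_r\|_{T_*}^2 .
$$

Together with (10) this proves (7). ∎

From now on we work on $\mathcal E_n$. A limit that holds along every sequence of outcomes in $\mathcal E_n$ holds in probability.

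### 3.2. Asymptotic properties of the roots and the weights

We first estimate the extremal function

$$
\Phi(z)=\sup\{|P(z)|:P\in\mathcal P_{s-1},\ \|P\|_n\le1\}.
$$

**Lemma 3.3.** *If $P\in\mathcal P_d$, then*

$$
|P(z)|\le\max\big(\|P\|_I,\ e^{-d\tau}\|P\|_T\big)\,e^{dV(z)},\qquad z\in\mathbb C. \tag{11}
$$

*In particular $|P(z)|\lesssim\|P\|_ne^{sV(z)}$ for $P\in\mathcal P_s$. Uniformly on bounded sets,*

$$
|z-1|\,e^{sV(z)}+e^{s\min(V(z),\tau)}\lesssim\Phi(z)\lesssim e^{sV(z)}. \tag{12}
$$

**Proof.** The function $\log|P|-dV$ is subharmonic off $\operatorname{supp}\nu$ and bounded above at infinity. The maximum principle and (3) give (11). With Lemma 3.1(a) we obtain the second statement and the upper bound in (12).

Choose points $x_1,\dots,x_{s-2}$ in $\operatorname{supp}\nu$, depending on $s$, whose empirical measures converge to $\nu$. Put $\Pi=e^{s\ell}\prod(x-x_i)$. Then $s^{-1}\log|\Pi|\to V$ locally uniformly off $I\cup T$. Since $V$ is continuous, the principle of descent [16] gives $s^{-1}\log|\Pi|\le V+o(1)$ locally uniformly on $\mathbb C$.

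Given $z$ and a small $\eta>0$, choose $u$ with $|u|\le2\eta$ and $\operatorname{dist}(z+u,I\cup T)\ge\eta$. If $\eta\to0$ slowly enough, then $\Pi_u(x)=\Pi(x+u)$ satisfies

$$
|\Pi_u(z)|\approx e^{sV(z)},\qquad |\Pi_u|\lesssim e^{sV}\text{ on }I\cup T_* .
$$

Hence $\|(x-1)\Pi_u\|_n\lesssim1$, which gives the first term of the lower bound. This implies the second term when $|z-1|\ge1/s$. When $|z-1|<1/s$ we use $\Pi_u$ itself, for which $\|\Pi_u\|_n\lesssim\max(1,e^{s(V(1)-\tau)})$. ∎

We call a root *genuine* if $p_r\in I$ and $q_r>0$.

**Theorem 3.4.** *Assume (2). The following limits hold in probability.*

(a) *The measure $s^{-1}\sum_r\delta_{p_r}$ converges weakly to the measure $\nu$ of Proposition 2.1.*

(b) *Uniformly over the roots in any fixed compact subset of $\mathbb C\setminus\{1\}$,*

$$
|q_r|=n^{-V(p_r)/(2\tau)+o(1)} .
$$

(c) *The number of genuine roots is $(\nu(I)+o(1))s$. For $\tau\le\tau_1$ it is therefore*

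$$
\Big(\frac{K'}{4\pi K}+o(1)\Big)\log n .
$$

In particular, roots that approach the arc have weights of size $n^{-1/2+o(1)}$.

**Proof.** For $P\in\mathcal P_{s-1}$, (5) gives $L(PQ_r)=q_rP(p_r)Q_r(p_r)$. Consequently

$$
q_rP(p_r)^2=\frac{L(PQ_r)^2}{L(Q_r^2)},\qquad P(z)=\sum_r\frac{L(PQ_r)}{L(Q_r^2)}\,Q_r(z), \tag{13}
$$

where the second identity is Lagrange's interpolation formula.

By (6), (7) and the first identity, $|q_r||P(p_r)|^2\lesssim\|P\|_n^2$. For $P=Q_r$ the reverse inequality is (7). Hence

$$
|q_r|\approx\Phi(p_r)^{-2}\qquad\text{for all }r, \tag{14}
$$

and (b) follows from (12).

For (a), note that $\|Q\|_n\le(1+|p_r|)\|Q_r\|_n$. By (6), (7) and the second identity in (13),

$$
\Phi(z)\lesssim\sum_r\frac{|Q_r(z)|}{\|Q_r\|_n}\le\frac{|Q(z)|}{\|Q\|_n}\sum_r\frac{1+|p_r|}{|z-p_r|}.
$$

Put $d_n(z)=\min\{1,|z-1|,|z-p_1|,\dots,|z-p_s|\}$. Lemma 3.3 now gives, uniformly on bounded sets,

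$$
d_n(z)^2e^{sV(z)}\lesssim\frac{|Q(z)|}{\|Q\|_n}\lesssim e^{sV(z)}. \tag{15}
$$

We have $d_n\ge1/s$ outside $s+1$ discs of radius $1/s$, so the integral of $\log(1/d_n)$ over a bounded set is $O(\log s)$. Therefore

$$
s^{-1}\log\big(|Q|/\|Q\|_n\big)\to V\qquad\text{in }L^1_{\rm loc}(\mathbb C).
$$

Taking Laplacians gives vague convergence of the root measures to $\nu$. Since $\nu$ is a probability measure, the convergence is weak.

For (c), let $U=\{|z|<\rho'\}$ with $b<\rho'<\rho$. By (a), $U$ contains $M=(\nu(I)+o(1))s$ roots, which gives the upper bound. For the lower bound, factor

$$
Q/\|Q\|_n=Q^{\rm in}Q^{\rm out},
$$

where $Q^{\rm in}$ is monic and has exactly the roots in $U$. Both factors are real.

Put $v(z)=\int_I\log|z-x|\,d\nu(x)$. This function is continuous, since $V-v$ is harmonic inside $T$. By (a), $s^{-1}\log|Q^{\rm in}|\to v$ in $L^1_{\rm loc}$ and uniformly on $T$. The functions $s^{-1}\log|Q^{\rm out}|$ are harmonic in $U$ and converge to $V-v$ in $L^1(U)$, hence uniformly on $I$. Using also (15), we get

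$$
|Q^{\rm out}|\approx e^{-sv}\text{ on }I,\qquad|Q^{\rm out}|\lesssim e^{s(V-v)}\text{ on }T .
$$

Fix $0<\eta<\nu(I)$. Let $\mathcal S$ be the space of real polynomials $S$ with $S(1)=0$ and $\deg S\le(\nu(I)-\eta)s$. For large $n$ it has dimension at least $M-2\eta s$, and $P=SQ^{\rm out}$ has degree at most $s-2$.

Normalise $S\neq0$ so that $\|P\|_I=1$. The function $s^{-1}\log|S|-v+\eta g$ is subharmonic off $I$, bounded above at infinity and at most $o(1)$ on $I$. It is thus at most $o(1)$ everywhere. Hence $|P|\lesssim e^{s(\tau-\eta g)}$ on $T$. Since $P(1)=0$, there is a $c=c(\eta)>0$ such that $\varepsilon\|P\|_{T_*}^2\le e^{-cs}$ for large $n$.

Let $\chi$ be either $1$ or $(x-a)(b-x)$. By Markov's inequality for polynomials, $|P|\ge1/2$ on a subinterval of $I$ of length of order $s^{-2}$. Lemma 3.1(a) then gives $\int\chi P^2d\mu\gtrsim1$. By Lemma 3.1(d), the quadratic form

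$$
S\mapsto L(\chi P^2)=\sum_{p_r\in U}q_r\,\chi(p_r)\,Q^{\rm out}(p_r)^2\,S(p_r)^2
$$

is positive definite on $\mathcal S$ for large $n$.

A pair of conjugate roots contributes at most one positive square to this form. A real root contributes one only if $q_r\chi(p_r)>0$. If $M_+$ real roots in $U$ have this property, then

$$
M_++\tfrac12(M-M_+)\ge M-2\eta s,
$$

so $M_+\ge M-4\eta s$. Using both choices of $\chi$, we find at least $M-8\eta s$ genuine roots. Since $\eta$ is arbitrary, (c) follows. The value for $\tau\le\tau_1$ comes from Proposition 2.1(iii) and (2). ∎

### 3.3. Admissibility of the solution

We next determine when the solution lies in the parameter space of [2], and so is an mle.

**Theorem 3.5.** *Assume (2). The probability that (1) has an admissible solution tends to*

$$
\begin{cases}
1,&\tau>\max(\tau_0,g(1)),\\
1/2,&\tau_0<\tau<g(1),\\
0,&\tau<\tau_0 .
\end{cases}
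$$

*The middle range is nonempty exactly when $a+b+\sqrt b<1$.*

**Proof.** The last statement follows from the formula for $g$. If $\tau<\tau_0$, then $\nu$ has mass off the real axis, and the claim follows from Theorem 3.4(a).

Let $\tau>\tau_0$. Put $\gamma=-\varepsilon\sum_j\sqrt{m_j}\,\xi_j$. The total count is Poisson with mean $n(1+o(1))$, so $\gamma/\varepsilon$ is asymptotically standard normal. For $P=\sum_iP_ix^i\in\mathcal P_k$ we have $c_j(P)=\sum_{i<j}P_i-P(1)$. Hence

$$
L(P)=\int P\,d\mu+\gamma P(1)+\varepsilon\sum_iP_i\sum_{j>i}\sqrt{m_j}\,\xi_j .
$$

By Cauchy's estimates, the last term has modulus $\lesssim\varepsilon\|P\|_T$. The Bernstein–Walsh inequality $|P|\le\|P\|_Ie^{kg}$ and Lemma 3.1(a) bound it by $e^{-cs}\int|P|\,d\mu$. Thus, uniformly over $P\in\mathcal P_k$ that are nonnegative on $[0,1]$,

$$
L(P)=(1+o(1))\int P\,d\mu+\gamma P(1). \tag{16}
$$

If $\tau>g(1)$, the same argument gives $\gamma P(1)=o(\int P\,d\mu)$.

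It follows that if $\tau>g(1)$ or $\gamma\ge0$, then $L(P)>0$ for every such $P\neq0$. Taking $P=Q_r\bar Q_r$ shows that $p_r$ is real and $q_r>0$. Taking $P=xQ_r^2$ and $P=(1-x)Q_r^2$ then gives $0<p_r<1$.

If $\tau<g(1)$ and $\gamma<-\varepsilon/s$, let $P$ be the square of the Chebyshev polynomial of degree $s-1$ for $I$, with $\|P\|_I=1$. Then $P(1)\approx e^{2sg(1)}$, and (16) gives $L(P)<0$. So no admissible solution exists. Each of the events $\{\gamma\ge0\}$ and $\{\gamma<-\varepsilon/s\}$ has probability tending to $1/2$. ∎

The middle case arises because the beam intensity is treated as known. The fluctuation of the total count then acts as a signed mass $\gamma$ at $p=1$.

## 4. Estimation of the wavelength distribution

We now use the complex measure $\hat\mu_n=\sum_rq_r\delta_{p_r}$ as an estimator of $\mu$. Let $\Omega$ be a bounded Jordan domain containing $I$, and let $\phi$ be bounded and holomorphic in $\Omega$. We estimate $\int\phi\,d\mu$ by

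$$
\sum_{p_r\in\Omega}q_r\phi(p_r).
$$

For example, if the wavelength is proportional to $\log(1/p)$, every moment of the wavelength distribution is a functional of this kind, for any $\Omega$ whose closure avoids $(-\infty,0]$.

Define the loss and the exponent

$$
\operatorname{err}_\Omega(\sigma,\mu)=\sup_{\|\phi\|_\Omega\le1}\Big|\int_\Omega\phi\,d\sigma-\int\phi\,d\mu\Big|,\qquad
\theta_\Omega(\tau)=\frac1{2\tau}\min\Big\{\tau,\ \min_{z\notin\Omega}V(z)\Big\},
$$

where the supremum is over holomorphic $\phi$. Let $\mathcal M$ be the set of probability measures $\mu'\ll\mu$ with $1/2\le d\mu'/d\mu\le2$.

**Theorem 4.1.** *Assume (2), and write $\theta=\theta_\Omega(\tau)$.*

(a) *Uniformly over true spectra $\mu'\in\mathcal M$, with probability tending to one,*

$$
\operatorname{err}_\Omega(\hat\mu_n,\mu')\le n^{-\theta+o(1)} .
$$

(b) *There are $\mu_n\in\mathcal M$ with $\operatorname{err}_\Omega(\mu_n,\mu)\ge n^{-\theta-o(1)}$, such that the total variation distance between the laws of $(N_1,\dots,N_k)$ under $\mu_n$ and under $\mu$ tends to zero.*

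By (b), every estimator based on the $k$ counts has error at least $n^{-\theta-o(1)}$, with probability at least $1/2-o(1)$, under $\mu$ or under $\mu_n$. Thus $\theta$ is the minimax exponent over $\mathcal M$, and $\hat\mu_n$ attains it.

**Proof.** (a) The constants in Lemma 3.1, Theorem 3.2, Lemma 3.3, (14) and (15) depend on the spectrum only through Lemma 3.1(a) and the relation $m_j\approx\rho^{2j}$. They are therefore uniform over $\mathcal M$, and it suffices to write the proof for $\mu'=\mu$.

On $\{0<V<\tau\}$ the function $V$ is harmonic with isolated critical points. Choose $0<c<c'<2\tau\theta$, with $c$ arbitrarily close to $2\tau\theta$, such that $[c,c']$ contains no critical value. For $y\in[c,c']$ the level set $\Gamma_y=\{V=y\}$ is smooth and has bounded length. It bounds the set $\{V<y\}$, which contains $I$ and has closure in $\Omega$.

Since $V$ is Lipschitz near these level sets, each root, and the point $1$, is within $s^{-2}$ of $\Gamma_y$ only for a set of $y$ of length $O(s^{-2})$. We can therefore choose $y$ so that $d_n\ge s^{-2}$ on $\Gamma_y$.

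For $z\in\Gamma_y$ put

$$
R_z(x)=\frac{1-Q(x)^2/Q(z)^2}{z-x}\in\mathcal P_k .
$$

By (5),

$$
\sum_r\frac{q_r}{z-p_r}-\int\frac{d\mu(x)}{z-x}
=\Big(L(R_z)-\int R_z\,d\mu\Big)-\frac1{Q(z)^2}\int\frac{Q(x)^2}{z-x}\,d\mu(x).
$$

By Lemma 3.1(b),(d) and (15), the right-hand side has modulus

$$
\lesssim\varepsilon+\frac{\|Q\|_n^2}{|Q(z)|^2}\lesssim e^{-2sc}.
$$

Multiply by $\phi(z)$, where $\|\phi\|_\Omega\le1$, and integrate over $\Gamma_y$. Cauchy's formula gives

$$
\Big|\sum_{V(p_r)<y}q_r\phi(p_r)-\int\phi\,d\mu\Big|\lesssim e^{-2sc}.
$$

Every other root in $\Omega$ has $V(p_r)\ge c$, and hence $|q_r|\lesssim e^{-2sc}$ by (12) and (14). Letting $c$ increase to $2\tau\theta$ proves (a).

(b) We use the duality between two-point lower bounds and approximation, cf. [7, 12]. On complex $L^1(\mu)$ define the seminorm

$$
\mathcal N(\phi)=\inf_{P\in\mathcal P_k}\Big\{\int|\phi-P|\,d\mu+\varepsilon W(P)\Big\}.
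$$

Fix $z\notin\overline\Omega$, and put $\phi_z(x)=1/(z-x)$. We claim that

$$
\mathcal N(\phi_z)\gtrsim e^{-2s\min(V(z),\tau)}. \tag{17}
$$

Let $P\in\mathcal P_k$ and $\Delta=\int|\phi_z-P|\,d\mu+\varepsilon W(P)$. By Lemma 3.1(c),

$$
\int|\phi_z-P(1)|\,d\mu\le\Delta+\|P-P(1)\|_T\lesssim\Delta/\varepsilon .
$$

The left-hand side is bounded below, since $\phi_z$ is not constant. Hence $\Delta\gtrsim\varepsilon$. Lemma 3.1(c) also gives $\|P\|_T\lesssim\Delta/\varepsilon+1\lesssim\Delta/\varepsilon$.

The polynomial $R=1-(z-x)P\in\mathcal P_{2s}$ therefore satisfies $\|R\|_T\lesssim\Delta/\varepsilon$. By Lemma 3.1(a), it also satisfies $\|R\|_I\lesssim\Delta$. Now (11) gives $1=R(z)\lesssim\Delta e^{2sV(z)}$, which proves (17).

By the Hahn–Banach theorem there is a linear functional, dominated in modulus by $\mathcal N$, that takes the value $\mathcal N(\phi_z)$ at $\phi_z$. Since $\mathcal N$ is at most the $L^1(\mu)$ norm, the functional is integration against $\psi\,d\mu$ for some $|\psi|\le1$. Since $\mathcal N(1)=0$ and $\mathcal N(e_j)\le\varepsilon\sqrt{m_j}$,

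$$
\int\psi\,d\mu=0,\qquad\Big|\int e_j\psi\,d\mu\Big|\le\varepsilon\sqrt{m_j}.
$$

One of the real and imaginary parts of $\psi$ has these properties and also satisfies $|\int\phi_z\psi\,d\mu|\ge\mathcal N(\phi_z)/2$. We call it $\psi$ again and put $d\mu_n=(1+\psi/s)\,d\mu$.

The Kullback–Leibler divergence between the two laws of the counts is at most

$$
\sum_{j=1}^k\frac{n}{m_j}\Big(\int e_j\,d(\mu_n-\mu)\Big)^2\le\frac k{s^2}\to0 .
$$

Pinsker's inequality gives the statement about total variation. Since $\phi_z$ is bounded on $\Omega$, (17) gives $\operatorname{err}_\Omega(\mu_n,\mu)\gtrsim e^{-2s\min(V(z),\tau)}$. Every boundary point of $\Omega$ is a limit of exterior points, so a diagonal choice of $z$ completes the proof. ∎

**Corollary 4.2.** *Suppose that $\overline\Omega\subset\{|z|<\rho\}$. As $\tau$ decreases, $\theta_\Omega(\tau)$ increases strictly until $\tau=\tau_1$. For $\tau\le\tau_1$ it equals $\frac12\min_{\partial\Omega}\omega$.*

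**Proof.** Write $V_\tau$ and $\nu_\tau$ for the objects of Proposition 2.1, and let $\tau_1<\tau'<\tau$. The function $V_\tau/\tau-V_{\tau'}/\tau'$ is nonpositive on $\operatorname{supp}\nu_{\tau'}$. On the complement, which is connected, it is subharmonic and tends to $-\infty$ at infinity. It is therefore negative there.

Inside $T$ we have $V_{\tau'}<\tau'$. The minimum of $V_{\tau'}$ outside $\Omega$ thus lies in $(0,\tau')$, and is attained off the support. Evaluating at such a point gives $\theta_\Omega(\tau)<\theta_\Omega(\tau')$. The value for $\tau\le\tau_1$ follows from Proposition 2.1(iii) and the minimum principle. ∎

In the last phase the error is $\varepsilon^{\min_{\partial\Omega}\omega+o(1)}$. A harmonic measure in the exponent is familiar from numerical analytic continuation, cf. [18]. Here it is attained by solving (1) exactly.

## 5. Discussion and conclusions

We have described the estimator of [2] for a continuous spectrum and a growing number of layers. Two numbers of layers matter:

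$$
k_0=\frac{\log n}{2\tau_0},\qquad k_1=\frac{\log n}{2\tau_1}.
$$

To first order, the solution is inadmissible beyond $k_0$. Nevertheless its exponent continues to improve until $k_1$, where the arc of roots closes. After that, within the range (2), further layers change neither the exponent nor the leading term of the number of genuine roots.

The two values can be far apart. For $I=[0.5,0.9]$, the formulas give approximately $k_0=0.18\log n$ and $k_1=6.0\log n$, and (2) allows up to about $9.5\log n$ layers. The number of genuine roots is about $0.089\log n$ at $k_0$ and $0.195\log n$ at $k_1$.

The proof of Theorem 3.4 also covers Padé approximation with additive noise. Suppose that $L(x^j)=\int x^jd\mu+\varepsilon\rho^j\xi_j$ for $0\le j\le k$, with any $\rho\in(b,1)$. Let the $\xi_j$ be independent and real, with uniformly bounded densities and second moments. Take $W_j(P)=\rho^jP_j$ and $T_*=T$. Then Lemma 3.1(c) is replaced by $W(P)\approx\|P\|_T$, and the remaining steps are unchanged. In that model every $\tau>0$ is allowed.

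Several problems remain. We have not treated $\tau\le\log(1/\rho)$, where the last layers are nearly empty and Step 2 of Theorem 3.2 is no longer available. Our estimates hold up to factors $n^{o(1)}$, so they do not describe the critical values in Theorem 3.5 or give a limit distribution for the estimation error. It would also be of interest to find the limit measure for a spectrum consisting of several bands.
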